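# Lower bounds for lexicographic derivatives of parameterized convex programs

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Barton obtain lexicographic directional derivatives (LD-derivatives) of the optimal value of a parameterized convex program from linearly many linear programs (LPs), assuming the strong Slater conditions and a unique optimal solution. This article proves lower bounds for three extensions of their result, with the differentiated function always assumed Lipschitz: (1) the optimal solution of an LP, under their hypotheses, (2) the optimal value of an LP without the Slater conditions, even when this value is convex, and (3) the gradient of the optimal value of a convex quadratic program, under their hypotheses.

Suppose that the data are polynomials of degree at most $2p$ in $p$ parameters, accessed through values and derivatives at rational points. In cases (1) and (2), approximating the LD-derivative in prescribed directions then costs $2^{\Omega(p)}$, even with randomization, although any directional derivative takes polynomial time. For explicit data that are affine in the parameters, cases (1) and (2) are polynomial-time equivalent to a multivariate asymptotic linear feasibility problem, and case (3) is at least as hard. A deterministic polynomial algorithm for any of them would solve symbolic determinant identity testing. On the positive side, for LPs with polynomial data, polynomial time suffices without any constraint qualification if the differentiated function is Lipschitz and has a piecewise linear directional derivative.

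**Keywords** Lexicographic derivatives · Parametric optimization · Oracle complexity · Identity testing

**Mathematics Subject Classification** 49J52 · 90C31 · 90C60

## 1 Introduction

The subject of this article is the cost of sensitivity analysis for the program

$$\phi(y):=\min_x\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le 0,\quad h(x,y)=0,\tag{1}$$

which is convex in $x$ for each value of the parameter $y$. Neither $\phi$ nor the optimal solution $x^*(y)$ need be differentiable, so algorithms that involve them rely on generalized derivatives.

Nesterov's lexicographic derivative [10] is built from successive directional derivatives along the $p$ columns of a matrix $M$. The associated LD-derivative of Khan and Barton [9] obeys an exact chain rule. In that rule, $M$ is handed down by the inner function, so an evaluation method must accept prescribed directions.

Several established methods evaluate an LD-derivative by repeating, for each column of $M$, a computation like that of a directional derivative. This holds for automatic differentiation [9] and for LPs with parameterized right-hand sides [5, 6]. LD-derivatives of optimal solutions are available under linear independence of the active gradients and the strong second-order sufficient condition [16, 17]. With that second-order condition, optimal solutions are directionally differentiable under Slater's condition [3], and piecewise differentiable if a constant rank condition is added [12].

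Song and Barton [15] showed that much less is needed for the optimal value. Given a unique optimal solution and the strong Slater conditions, they compute $\phi'(\bar y;M)$ from at most $2p-1$ LPs. They suggest, without proof, that differentiating the solution calls for stronger hypotheses.

The closest lower bounds concern other tasks. Bolte et al. [1] relate the cost of $p$ directional derivatives of a ReLU program to matrix multiplication, and prove that finding two distinct Clarke subgradients is NP-hard. A single LD-derivative still takes polynomial time in their setting. Boveroux et al. [2] prove NP-hardness of optimizing an LP's value globally over one matrix parameter. To our knowledge, no superpolynomial gap between directional and lexicographic differentiation of parameterized convex programs was known.

We consider three extensions of [15]. In each, the differentiated function is assumed to be Lipschitz, as the definition of an LD-derivative requires.

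- *Optimal-solution mapping.* Keep the hypotheses of [15] and differentiate the unique solution of an LP.
- *No Slater conditions.* Keep the other hypotheses and differentiate the optimal value of an LP, even a convex one.
- *Gradient of the optimal value.* Keep the hypotheses and differentiate $\nabla\phi$ for a convex quadratic program (QP).

When the data are polynomials of degree at most $2p$ given by an oracle, the first two extensions have exponential cost (Theorem 1). This bound is unconditional and applies to randomized algorithms. For explicit affine data, all three are at least as hard as an asymptotic linear feasibility problem that contains Edmonds' problem (Theorem 2). This second result is a barrier to deterministic algorithms, not a proof of superpolynomial complexity. Theorem 3 gives upper bounds for LPs, including the converse reduction. All lower bounds concern prescribed directions; they do not apply to the task of returning an arbitrary element of Clarke's generalized Jacobian.

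Section 2 collects the preliminaries. Sections 3.1–3.4 construct the programs, and Sects. 3.5 and 3.6 prove the lower and upper bounds.

## 2 Preliminaries

### 2.1 Notation and hypotheses

Vector inequalities are componentwise, $\mathbf 1$ is the vector of ones, and $\Delta:=\{u\ge0:\mathbf 1^Tu=1\}$. For a vector or scalar $w$, put $[w]_+:=\max\{0,\max_i w_i\}$. The *norm* of a polynomial is the sum of the absolute values of its coefficients.

All programs below have polynomial data. For such programs, [15, Assumption 1] with $X=\mathbb R^{n_x}$ takes the following form.

**Assumption 1** (adapted from [15]) There is a neighborhood of $\bar y$ such that:

- **I.1** for each $y$ in it, $f(\cdot,y)$ and $g(\cdot,y)$ are convex, $h(\cdot,y)$ is affine, and the minimum in (1) is attained;
- **I.2** the optimal solution at $\bar y$ is unique;
- **I.3** for each $y$ in it, the strong Slater conditions hold: the gradients $\nabla_xh_i$ are linearly independent, and some $x$ has $g(x,y)<0$ and $h(x,y)=0$.

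**Remark 1** Suppose that the coefficients of an LP are polynomials in $y$, listed term by term with unary exponents. They can be made affine in polynomial time. Each product of a monomial with a decision variable, or with 1, is built by a chain of equations $x'=y_jx''$, each defining a new variable $x'$. These equations are triangular with unit diagonal in the new variables. The operation therefore preserves the optimal value, Conditions I.1–I.3, and uniqueness and local Lipschitz continuity of the solution.

### 2.2 Lexicographic derivatives

**Definition 1** (from [9, 10]) Let $F$ be Lipschitz near $\bar y$, and let $M=[m_1\ \cdots\ m_p]$. Put $F^{(0)}:=F'(\bar y;\cdot)$ and $F^{(j)}:=[F^{(j-1)}]'(m_j;\cdot)$. If these directional derivatives exist for every $M$, then $F$ is *L-smooth* at $\bar y$, and its *LD-derivative* is

$$F'(\bar y;M):=[F^{(0)}(m_1)\ \cdots\ F^{(p-1)}(m_p)].$$

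Every locally Lipschitz semialgebraic function is L-smooth. Indeed, its difference quotients are bounded semialgebraic functions of the step size, so they converge, and the directional derivative is again Lipschitz and semialgebraic. All functions differentiated below are semialgebraic.

For $t>0$, set

$$y^j(t):=\bar y+\sum_{i=1}^j\frac{m_i}{t_1\cdots t_i},\qquad q_j(t):=t_1\cdots t_j\,\big[F(y^j(t))-F(y^{j-1}(t))\big].$$

Applying the definition of a directional derivative $j$ times gives

$$F^{(j-1)}(m_j)=\lim_{t_j\to\infty}\cdots\lim_{t_1\to\infty}q_j(t).\tag{2}$$

### 2.3 Asymptotic linear feasibility

Jeroslow [7] studied LPs whose coefficients depend on one arbitrarily large number. Formula (2) leads to a version with several such numbers.

**Definition 2** Let $D,H\ge1$ be integers. A polynomial has *type $(D,H)$* if it has integer coefficients, degree at most $D$ in each variable, and norm at most $H$. A point $s\in\mathbb R^k$ is *$(D,H)$-separated* if $s_k\ge2H$ and $s_i\ge s_{i+1}^{D+1}$ for $i<k$. A property holds for *sufficiently separated* $s$ if it holds at all $(D,H)$-separated points for some $D,H$.

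The limit (2) may be taken within the $(D,H)$-separated points, for any $D$ and $H$. Monomials are ordered lexicographically, with the first variable most significant.

**Lemma 1** *Let $s$ be $(D,H)$-separated. If $\alpha,\beta\in\{0,\dots,D\}^k$ and $\beta<_{\rm lex}\alpha$, then $s^\beta\le s^\alpha/s_k$. If $P\ne0$ has type $(D,H)$ and leading term $cs^\alpha$, then*

$$|P(s)-cs^\alpha|\le\tfrac12s^\alpha,\qquad |s_i\partial_iP(s)|\le3D|P(s)|.$$

*In particular, $P(s)$ has the sign of $c$.*

*Proof* Separation gives $s_i\ge(s_{i+1}\cdots s_k)^Ds_k$. Apply this at the first index where $\alpha$ and $\beta$ differ to obtain the first claim. The absolute values of the nonleading terms of $P$ therefore sum to at most $Hs^\alpha/s_k\le s^\alpha/2$. Finally,

$$|s_i\partial_iP|\le D(|c|+\tfrac12)s^\alpha\le3D(|c|-\tfrac12)s^\alpha\le3D|P|.\qquad\square$$

Let $E(s)$ be a matrix with $n$ columns whose entries have type $(D_0,H_0)$. With an additional variable $s_0$, define

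$$v(s):=\min_{u\in\Delta}[E(s)u]_+,\qquad J(u):=[E(s)u]_+-\sum_{i=1}^ns_0^{-i}u_i,$$

$$D:=2(n+1)D_0,\qquad H:=2(n+1)\big((n+1)!\,H_0^{n+1}\big)^2.\tag{3}$$

**Lemma 2** *There are $\chi=\chi(E)\in\{0,1\}$ and a rational mapping $\hat u$ of $s$ such that, for every $(D,H)$-separated $(s_0,s)$:*

1. *$v(s)=0$ if $\chi=1$, and $v(s)>1/s_0$ if $\chi=0$;*
2. *$\hat u(s)$ is the only minimizer of $J$ on $\Delta$, and $|s_j\partial_j\hat u_i(s)|\le6D$ for all $i,j$.*

*Proof* Both minimizations are LPs with bounded optimal sets over the pointed polyhedron

$$\{(u,z):u\in\Delta,\ z\ge0,\ E(s)u\le z\mathbf 1\}.$$

By Cramer's rule, each choice of $n+1$ constraints gives a candidate vertex $u_i=P_i/Q$, $z=P_0/Q$. Here $P_i$ and $Q$ have type $((n+1)D_0,(n+1)!H_0^{n+1})$. Whether the candidate exists and is feasible depends on signs of polynomials of type $(D,H)$. By Lemma 1, the same candidates are vertices at all separated points.

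If some vertex has $P_0\equiv0$, then $v=0$, and we set $\chi=1$. Otherwise set $\chi=0$. At each vertex, $s_0P_0-Q$ then has the sign of $P_0$, which is the sign of $Q$. Hence $P_0/Q>1/s_0$.

The difference between the objective values of the second LP at two vertices, multiplied by $s_0^nQQ'$, is

$$s_0^n(P_0Q'-P_0'Q)-\sum_{i=1}^ns_0^{n-i}(P_iQ'-P_i'Q).$$

This polynomial has type $(D,H)$, so its sign is constant. It is the zero polynomial only if the vertices coincide. Thus one fixed vertex is always the unique optimum. The derivative bound follows from Lemma 1 and $0\le P_i/Q\le1$. $\square$

**Definition 3** *Asymptotic linear feasibility* (ALF) is the problem of computing $\chi(E)$ for $E(s)=E_0+\sum_{i=1}^ks_iE_i$, given $k$ and integer matrices $E_0,\dots,E_k$.

**Lemma 3** *Consider a system $A(s)x\le b(s)$ whose entries are integer polynomials, listed as in Remark 1. One can construct in polynomial time an ALF instance $E$ such that, for sufficiently separated $s$, the system is solvable if and only if $\chi(E)=1$.*

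*Proof* By Remark 1 and by splitting variables, assume that the entries are affine and that $x\ge0$. A solvable system has a basic solution, whose coordinate sum is one of finitely many quotients $P(s)/Q(s)$. Lemma 1, applied to $s_0Q-P$, shows that this sum is below $s_0$ for sufficiently separated $(s_0,s)$. Take $E$ to be the matrix of

$$A(s)x-\theta b(s)\le0,\qquad\mathbf 1^Tx-s_0\theta\le0$$

in the unknown $u=(x,\theta)$. A basic solution of the original system rescales to a solution in $\Delta$. Conversely, each solution in $\Delta$ has $\theta>0$, and $x/\theta$ solves the original system. $\square$

## 3 Complexity of LD-derivatives

The bit $\chi(E)$ is determined by the behavior of $E$ at separated points. To turn it into an LD-derivative, we must suppress the behavior of $E$ elsewhere while keeping Lipschitz continuity. A single convex cone does this in all three cases.

### 3.1 A thin convex cone

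The function

$$\omega(a,b):=\max_{|\theta|\le1}(2\theta b-\theta^2a)=\begin{cases}b^2/a,&|b|<a,\\2|b|-a,&\text{otherwise},\end{cases}$$

is convex, Lipschitz, and at least $\max\{0,2|b|-a\}$. For $p\ge2$ and $y\in\mathbb R^p$, define

$$\psi(y):=2\sum_{j=2}^p\omega(y_{j-1},y_j)-y_p,\qquad R:=\{y:\psi(y)<0\},\qquad r:=[-\psi]_+.$$

Also put $\tilde r(y):=y_p-2\sum_{j=2}^py_j^2/y_{j-1}$.

The cone $R$ is open and convex, so every segment meets it in an interval. Consequently:

(∗) *A continuous function on $\mathbb R^p$ that vanishes off $R$ and has bounded derivative on $R$ is Lipschitz.*

**Lemma 4**

1. *A point $y$ lies in $R$ if and only if $y>0$ and $\tilde r(y)>0$. On $R$ we have $r=\tilde r\le y_p<\dots<y_1$ and*
$$y_{j-1}/y_p>2(y_j/y_p)^2,\qquad j=2,\dots,p.\tag{4}$$
2. *The function $r$ is Lipschitz, and $r^2$ has a Lipschitz gradient.*
3. *Let $\bar y=0$ and $M=I$, and let $t$ be $(1,2p)$-separated. Then $y^{p-1}(t)\notin R$, whereas $y=y^p(t)$ lies in $R$ and satisfies $1-2p/t_p\le r(y)/y_p\le1$. The last entry of $r'(0;I)$ is 1.*

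*Proof* If $y\in R$, then $y_p>2\omega(y_{j-1},y_j)\ge0$ for each $j$. If also $y_j\ge y_p$, then $y_j>\omega(y_{j-1},y_j)\ge2y_j-y_{j-1}$, so $y_{j-1}>y_j$. Downward induction gives $0<y_p<\dots<y_1$. Conversely, $y>0$ and $\tilde r(y)>0$ imply (4), which gives the same ordering. Under this ordering $\psi=-\tilde r$, and the first statement follows.

Since $\psi$ is Lipschitz, so is $r$. The gradient of $r^2$ equals $2r\nabla\tilde r$ on $R$, vanishes elsewhere, and is continuous. On $R$, the first derivatives of $\tilde r$ are bounded and its second derivatives are $O(1/y_p)$. As $r\le y_p$, property (∗) gives the second statement.

The last coordinate of $y^{p-1}(t)$ is zero. At $y=y^p(t)$, separation gives

$$\frac{y_j^2}{y_{j-1}y_p}=\frac{t_{j+1}\cdots t_p}{t_j}\le\frac1{t_p}.$$

Summing over $j$ and using (2) proves the third statement. $\square$

The inequalities (4) are the repeated squaring in Khachiyan's example of convex programs whose solutions have exponential bit length (see [11]). The next lemma represents $\psi$ by linear constraints.

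**Lemma 5** *For $\sigma\ge0$, let $S(\sigma,y)$ be the set of $(\xi_j,\eta_j)_{j=2}^p$ such that, for all $j$ and both signs,*

$$\pm\xi_j\le\sigma,\qquad\eta_j\ge\sigma(\pm2y_j-y_{j-1}),\qquad\eta_j\ge\xi_jy_j\pm(\sigma y_j-\xi_jy_{j-1}).$$

*Then the minimum of $2\sum_j\eta_j-\sigma y_p$ over $S(\sigma,y)$ is $\sigma\psi(y)$.*

*Proof* The case $\sigma=0$ is immediate, so take $\sigma=1$ by homogeneity. With $(a,b)=(y_{j-1},y_j)$, the least value of $\eta_j$ is

$$\max\Big\{2|b|-a,\ \min_{|\xi|\le1}\big(\xi b+|b-\xi a|\big)\Big\}.$$

If $|b|<a$, the inner minimum is attained at $\xi=b/a$ and equals $b^2/a\ge2|b|-a$. Otherwise $\xi=0$ gives $|b|\le2|b|-a$. In both cases the least value is $\omega(a,b)$. $\square$

The following assumption fixes the setting of Sects. 3.2–3.4.

**Assumption 2** Let $E$, $D$, $H$, and $\chi$ be as in Lemma 2, and let $\delta\ge1$ bound the total degrees of the entries of $E$. Choose integers $K,L$ with $2^K\ge D+1$ and $2^{2^L}\ge2H$. Put

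$$p:=kK+L+2,\qquad s_i(y):=y_{1+iK}/y_p\quad(0\le i\le k),\qquad W(y):=y_p^\delta E(s(y)),$$

where $s(y)=(s_1(y),\dots,s_k(y))$.

The entries of $W$ are polynomials. By (4), the point $(s_0(y),s(y))$ is $(D,H)$-separated for every $y\in R$.

### 3.2 Optimal-solution mapping

Put $\pi:=y_1\cdots y_{p-1}$, so that $\pi\tilde r$ is a polynomial. Consider the LP

$$\begin{aligned}\min_{\rho,u,w_1,w_2,z}\quad&w_1+w_2+z-\pi\sum_{i=1}^ny_p^{\delta+i}u_i\\\text{s.t.}\quad&u\ge0,\quad\mathbf 1^Tu\le\rho,\\&w_1\ge0,\quad w_1\ge\rho-y_j\quad(1\le j\le p),\\&w_2\ge\pm(\pi\rho-\pi\tilde r),\\&z\ge0,\quad\pi W(y)u\le z\mathbf 1.\end{aligned}\tag{5}$$

**Proposition 1** *For $\|y\|_\infty<1/2$, program (5) satisfies Assumption 1 at $y$, and its unique solution is locally Lipschitz in $y$. This solution satisfies $\mathbf 1^Tu=\chi r(y)$. Hence the last entry of the LD-derivative of $\mathbf 1^Tu$ at $0$ in the directions $I$ is $\chi$.*

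*Proof* Taking $u>0$, then $\rho$ large, and then $w_1,w_2,z$ large gives a Slater point. For fixed $(\rho,u)$, the unique best values of the other variables are

$$w_1=[\rho-\min_jy_j]_+,\qquad w_2=|\pi\rho-\pi\tilde r|,\qquad z=[\pi Wu]_+.\tag{6}$$

Suppose that $\min_jy_j\le0$. Then $w_1=\rho-\min_jy_j$, and the objective exceeds its value at $(\rho,u)=(0,0)$ by at least $(1-2|\pi|)\rho$. Since $|\pi|<1/2$, the unique solution has $\rho=0$ and $u=0$.

Suppose next that $y>0$. The terms involving $u$ equal $\pi y_p^\delta J(u)$, where $J$ is evaluated at $(s_0,s)=(1/y_p,s(y))$. The function $J$ is positively homogeneous, and $J\ge-y_p$ on $\Delta$. Minimizing over $u$ therefore leaves

$$[\rho-\min_jy_j]_++\pi\big(|\rho-\tilde r|-\gamma\rho\big),$$

with $\gamma\in[0,1)$ independent of $\rho$. The second summand has the unique minimizer $\rho=[\tilde r]_+=r$ on $\rho\ge0$. The first vanishes there by Lemma 4. Thus $\rho=r$, and $u=0$ if $y\notin R$.

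If $y\in R$, then $1/y_p\ge s_0(y)$, so Lemma 2 applies to $J$. For $\chi=0$ it gives $J>0$ on $\Delta$, whence $u=0$. For $\chi=1$ it gives $\min_\Delta J<0$, whence $u=r\hat u(s(y))$. The solution is unique in every case.

On $R$, the partial derivatives of $\hat u_i(s(y))$ are at most $6Dk/y_p$ in absolute value. Since $r\le y_p$ and $\hat u$ is bounded, property (∗) shows that $r\hat u$, extended by zero, is Lipschitz. The remaining variables are locally Lipschitz by (6). Lemma 4 gives the LD-derivative. $\square$

The sum $\mathbf 1^Tu$ can be made a decision variable by one further equation, as in Remark 1.

### 3.3 No Slater conditions

Consider the LP

$$\begin{aligned}\phi(y):=\min_{z,u,\xi,\eta}\quad&z\\\text{s.t.}\quad&z\ge-y_p,\quad(\xi,\eta)\in S(\|y\|_2^2,y),\quad\|y\|_2^2(z+y_p)\ge2\textstyle\sum_j\eta_j,\\&u\ge0,\quad\mathbf 1^Tu\le\|y\|_2^2,\quad W(y)u\le0,\quad\|y\|_2^2z\ge-y_p\mathbf 1^Tu.\end{aligned}\tag{7}$$

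**Proposition 2** *Program (7) satisfies Conditions I.1 and I.2 at $\bar y=0$. Its optimal value is $\psi$ if $\chi=1$, and $[\psi]_+$ if $\chi=0$. In particular, $\phi$ is convex and Lipschitz, and the last entry of $\phi'(0;I)$ is $-\chi$.*

*Proof* At $y=0$, the constraints force $u=0$, $\xi=0$, $\eta=0$, and $z\ge0$. The unique solution is zero.

Let $y\ne0$. By Lemma 5 and $\psi\ge-y_p$, the first row of constraints can be satisfied exactly when $z\ge\psi(y)$. If $y\notin R$, then $z=\psi(y)\ge0$ and $u=0$ satisfy the second row.

Now let $y\in R$. If $\chi=1$, choose $\bar u\in\Delta$ with $W(y)\bar u\le0$. With $u=\|y\|_2^2\bar u$, the second row only requires $z\ge-y_p$. If $\chi=0$, it forces $u=0$ and $z\ge0$. Thus $\phi=\psi+(1-\chi)r$.

For $F=\psi$ and $t_p>1$, the quotient $q_p$ in (2) is $2/t_p-1$. Together with Lemma 4, this gives the last entry $-1+(1-\chi)$. $\square$

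The constraints of (7) are not jointly convex, so this program is outside the joint convexity case of [15], although its optimal value is convex.

### 3.4 Gradient of the optimal value

In this subsection $E$ is affine and $\delta=1$. The following convex QP then has data that are affine in $y$:

$$\begin{aligned}\phi(y):=\min_{\sigma,\nu,u,\xi,\eta,z,w}\quad&\tfrac12\sigma^2+\tfrac12\nu^2+2\textstyle\sum_j\eta_j-y_p\sigma+z+w\\\text{s.t.}\quad&\sigma\ge0,\quad(\xi,\eta)\in S(\sigma,y),\\&u\ge0,\quad\mathbf 1^Tu\le\nu,\quad\pm y_1\le\nu,\\&z\ge0,\quad W(y)u\le z\mathbf 1,\\&w\ge0,\quad w\ge y_1\sigma-y_p\mathbf 1^Tu.\end{aligned}\tag{8}$$

**Proposition 3** *Program (8) satisfies Assumption 1 at $\bar y=0$, and*

$$\phi(y)=\tfrac12y_1^2-\tfrac12\chi r(y)^2.$$

*In particular, $\nabla\phi$ is Lipschitz, and the $(p,p)$ entry of $(\nabla\phi)'(0;I)$ is $-\chi$.*

*Proof* A Slater point is obtained from $\sigma=1$, $\xi=0$, $u>0$, and large values of the other variables. At $y=0$, every term of the objective is nonnegative. All terms vanish only when $\sigma=\nu=z=w=0$ and $\eta=0$, which forces $u=0$ and $\xi=0$.

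By Lemma 5, minimizing over $(\xi,\eta)$ leaves

$$\tfrac12\nu^2+\tfrac12\sigma^2+\sigma\psi(y)+z+w\ \ge\ \tfrac12y_1^2-\tfrac12r^2.$$

The value $y_1^2/2$ is always attainable, with $\nu=|y_1|$ and all other variables zero. This settles the case $y\notin R$.

Let $y\in R$. If $\chi=1$, the lower bound is attained at $\sigma=r$, $\nu=y_1$, $u=y_1\bar u$, and $z=w=0$, where $\bar u\in\Delta$ and $W(y)\bar u\le0$. The last constraint holds because $r\le y_p$.

If $\chi=0$, put $\kappa:=\mathbf 1^Tu$. Lemma 2 and $y_p<y_1$ give

$$z\ge\kappa y_p^2/y_1,\qquad w\ge(y_p/y_1)w\ge y_p\sigma-\kappa y_p^2/y_1.$$

Hence $z+w\ge y_p\sigma\ge-\sigma\psi(y)$, and the optimal value is $y_1^2/2$.

Finally, $\partial\phi/\partial y_p$ equals $-\chi r\,(1-4y_p/y_{p-1})$ on $R$ and vanishes elsewhere. The remaining claims follow from Lemma 4 and (2). $\square$

### 3.5 Lower bounds

We first suppose that the data are available only through evaluation.

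**Definition 4** In the *oracle model*, an algorithm knows the dimensions of an LP and bounds on the degrees and norms of its coefficient polynomials. A query consists of a rational point $y$ and an integer $\ell\ge0$. The answer lists the exact partial derivatives, of all orders from $0$ to $\ell$, of every coefficient at $y$. The *cost* is the total bit length of the queried points plus the number of values returned. Other computation is free.

One query determines the whole LP at $y$, so the model includes calls to an exact solver. Under Assumption 1, the method of [15] needs only one first-order query to find $\phi'(\bar y;M)$.

**Theorem 1** *Let $p$ be sufficiently large. Consider LPs with $p$ parameters, $O(p)$ variables and constraints, and integer coefficient polynomials of degree at most $2p$ and norm at most $2^p$. Let $F$ be either*

1. *a component of the solution of such an LP with five variables, where Assumption 1 holds at every point near $0$ and the solution is Lipschitz near $0$; or*
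2. *the optimal value of such an LP, where Conditions I.1 and I.2 hold at $0$ and the optimal value is convex and Lipschitz.*

*In either case, a randomized algorithm that finds the last entry of $F'(0;I)$ with error below $1/2$, with probability at least $2/3$ on every instance, has worst-case cost greater than $2^{p/16}$.*

The proof combines the pigeonhole argument behind Siegel's lemma with Yao's averaging principle [18].

*Proof* Put $k:=\lfloor p/5\rfloor$, $\alpha:=(1,\dots,1)$, and $C:=100\cdot3^k$. Let $\mathcal P_\pm$ consist of the polynomials

$$\pm s^\alpha+\sum_{\beta\in\{0,1,2\}^k,\ \beta<_{\rm lex}\alpha}c_\beta s^\beta,\qquad c_\beta\in\mathbb Z,\quad|c_\beta|\le C.$$

Regard each as a $1\times1$ matrix $E$. By Lemma 1, $\chi=0$ on $\mathcal P_+$ and $\chi=1$ on $\mathcal P_-$.

In (3) we may take $D=8$ and $\log H=O(k)$. Thus Assumption 2 holds for large $p$ with $K=4$, $L=p-4k-2$, and $\delta=2k$. By Propositions 1 and 2, programs (5) and (7) belong to the two stated classes, and an answer with error below $1/2$ determines $\chi$.

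Consider a deterministic algorithm of cost at most $T:=2^{k/3}$, and fix its run on some $P\in\mathcal P_+$. There are $2^{2^k}$ multilinear polynomials $Q(s)$ with coefficients in $\{0,1\}$. For each, record the requested derivatives of the polynomial $y_p^kQ(s(y))$ at the queried points.

At most $T$ derivatives are recorded. Each queried point has a common denominator $b\le2^T$ and coordinates of absolute value at most $2^T$. A derivative recorded there is a multiple of $b^{-k}$ of absolute value at most $2^kk!\,2^{kT}$. For large $k$, it therefore takes at most $2^{3kT}$ values. The number of possible records is at most

$$2^{3kT^2}<2^{2^k}.$$

Two polynomials thus have the same record. Their difference $Q\ne0$ has coefficients in $\{0,\pm1\}$, and $y_p^kQ(s(y))$ vanishes at each queried point to the requested order.

Let $s^\beta$ be the leading monomial of $Q$. Put $\hat Q:=\pm s^{\alpha-\beta}Q$, with the sign chosen to make the leading term $s^\alpha$. Its exponents lie in $\{0,1,2\}^k$. Make all choices by a fixed rule, so that $\hat Q$ depends only on the list of queries.

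The polynomial $y_p^{2k}\hat Q(s(y))$ is a monomial multiple of $y_p^kQ(s(y))$. Each coefficient of (5) or (7) is either fixed or a fixed polynomial multiple of $W$. By the product rule, replacing $P$ with $P':=P-2\hat Q$ changes no answer. The algorithm therefore has the same run on $P$ and $P'$.

If all coefficients $c_\beta$ of $P$ satisfy $|c_\beta|\le C-2$, then $P'\in\mathcal P_-$. This covers at least a fraction $1-4\cdot3^k/(2C+1)\ge0.98$ of $\mathcal P_+$. The map $P\mapsto P'$ is injective, since the run on $P'$ determines $\hat Q$.

We obtain disjoint pairs, each containing an instance on which the algorithm fails. It thus fails on at least $49\%$ of $\mathcal P_+\cup\mathcal P_-$. By averaging, a randomized algorithm of cost at most $T$ fails with probability at least $0.49$ on some instance. Finally, $T\ge2^{p/16}$ for large $p$. $\square$

**Remark 2** The bound is sharp up to the constant in the exponent. One query of order $2p$ at the origin reveals all the data at cost $2^{O(p)}$.

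The polynomials in Theorem 1 have exponentially many terms. The next result concerns explicitly listed data. *Edmonds' problem* [4], also called symbolic determinant identity testing, asks whether $\det\sum_is_iA_i$ vanishes identically, for given square integer matrices $A_i$.

**Theorem 2** *For programs with explicit rational data that are affine in $y$, ALF reduces in polynomial time to finding one entry of $F'(0;I)$ with error below $1/2$, where $F$ is any one of the following:*

1. *the locally Lipschitz solution mapping of an LP that satisfies Assumption 1 at every point near $0$;*
2. *the convex Lipschitz optimal value of an LP that satisfies Conditions I.1 and I.2 at $0$;*
3. *the Lipschitz gradient of the optimal value of a convex QP that satisfies Assumption 1 at $0$.*

*A deterministic polynomial algorithm for any of these tasks would solve Edmonds' problem in deterministic polynomial time.*

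*Proof* Given an ALF instance, take $\delta=1$ and the least $K,L$ in Assumption 2. By (3), programs (5), (7), and (8) have polynomial size when written term by term with unary exponents. Apply Remark 1 to (5) and (7). Propositions 1–3 then give the reductions.

For $A(s)=\sum_is_iA_i$, Lemma 1 shows that the linear system $A(s)U=I$ is solvable for sufficiently separated $s$ exactly when $\det A\not\equiv0$. Thus Lemma 3 reduces Edmonds' problem to ALF. $\square$

**Remark 3** Kabanets and Impagliazzo [8] proved that if Edmonds' problem is solvable in deterministic polynomial time, then either $\mathrm{NEXP}\not\subset\mathrm{P/poly}$ or the permanent has no polynomial-size arithmetic formulas. Extending the deterministic polynomial bound of [15] to any case of Theorem 2 would prove this disjunction.

### 3.6 Upper bounds

Consider an LP whose coefficients are integer polynomials in $y$. Let $F$ be its optimal value, or a component of its optimal solution if that solution is unique near $\bar y$. Let $\bar y$ and $M=[m_1\ \cdots\ m_p]$ be rational. Write $N$ for the sum of all dimensions, the degree bound, and the bit lengths of the norm bound, $\bar y$, and $M$.

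**Theorem 3** *Suppose that $F$ is finite and Lipschitz near $\bar y$. Then $F'(\bar y;M)$ can be computed exactly and deterministically:*

1. *in time $N^{O(p)}$, using only values of the data at rational points;*
2. *in polynomial time with an oracle for ALF, if the data are explicit and affine in $y$;*
3. *in time $N^{O(1)}$, using only values of the data at rational points, if $F'(\bar y;\cdot)$ is piecewise linear.*

*Proof* Fix $j$, and let $\theta:=F^{(j-1)}(m_j)$. Put the LPs at $y^j(t)$ and $y^{j-1}(t)$ in standard form, where $t=(t_1,\dots,t_j)$. By Cramer's rule, their solvability and their optimal bases are determined by signs of polynomials in $t$ of some type $(D,H)$. Here $D$ and $\log H$ are computable and of size $N^{O(1)}$.

By Lemma 1, these signs agree at all $(D,H)$-separated points. Such points bring $y^j(t)$ and $y^{j-1}(t)$ arbitrarily close to $\bar y$, so both LPs are solvable at all of them. Any pair of optimal bases expresses $q_j$, for sufficiently separated $t$, as a quotient $P/Q$. Enlarge $D$ and $H$ so that all such $P$ and $Q$ have type $(D,H)$.

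Let $t^\alpha$ be the leading monomial of $Q$. If $P$ had a larger monomial, Lemma 1 would give $|P/Q|\ge t_j/(2H)$, contradicting the finiteness of (2). Let $P_\alpha$ and $Q_\alpha$ be the coefficients of $t^\alpha$. Then $P-(P_\alpha/Q_\alpha)Q$ has only smaller monomials and has norm at most $2H^2$. At all $(D,H)$-separated points,

$$|P/Q-P_\alpha/Q_\alpha|\le4H^2/t_j.\tag{9}$$

Hence $\theta=P_\alpha/Q_\alpha$. Its numerator and denominator are at most $H$ in absolute value, so continued fractions recover it from any approximation with error below $1/(2H^2)$ [14, Chap. 6].

*Statement 1.* Take $t_j=16H^4$ and $t_i=t_{i+1}^{D+1}$ for $i<j$. This point has bit length $N^{O(j)}$. Find optimal basic solutions of the two LPs and apply (9).

*Statement 2.* For rational $\gamma$, the condition $q_j(t)\le\gamma$ is expressed by the primal–dual optimality conditions of the two LPs and one further linear inequality. Clear denominators and apply Lemma 3. A positive answer implies $\theta\le\gamma$, and a negative answer implies $\theta\ge\gamma$. Bisection on $[-H,H]$ determines $\theta$ with $O(\log H)$ oracle calls.

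*Statement 3.* The function $\Gamma(z):=F'(\bar y;Mz)$ is a continuous selection of finitely many distinct linear functions. By density, we may keep only those that equal $\Gamma$ on a nonempty open set. We first bound the coefficients of any such piece $\ell$.

For small $z$, the difference $F(\bar y+Mz)-F(\bar y)$ equals one of finitely many quotients $P(z)/Q(z)$ with $Q(z)\ne0$. These are integer polynomials of norm at most a computable $H$, with $\log H=N^{O(1)}$. For each direction $z$, one quotient is valid at $\varepsilon z$ along a sequence $\varepsilon\downarrow0$. Hence a single quotient serves a Zariski-dense set of directions $z$ with $\Gamma(z)=\ell(z)$.

Let $Q_\nu$ be the lowest nonzero homogeneous part of $Q$. For those directions and sequences,

$$P(\varepsilon z)=\varepsilon^{\nu+1}\ell(z)Q_\nu(z)+o(\varepsilon^{\nu+1}).$$

Thus the homogeneous part $P_{\nu+1}$ equals $\ell Q_\nu$ identically. Compare leading coefficients in a lexicographic order with $z_i$ first. Each nonzero $\ell_i$ is then a quotient of integers of absolute value at most $H$.

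The nonzero coefficients of the difference of two pieces therefore have absolute values between $H^{-2}$ and $2H$. Put

$$\tau:=1/(4H^3),\qquad z^j:=(1,\tau,\dots,\tau^{j-1},0,\dots,0),\qquad z^0:=0.$$

Suppose that the first nonzero coefficient of a difference has index $i$. The difference vanishes at $z^j$ for $j<i$, and has the sign of that coefficient for $j\ge i$. So no two pieces agree anywhere in the interior of the cone generated by $z^1,\dots,z^p$. By connectedness, $\Gamma$ equals a single piece $\ell$ on this cone.

The cone contains $(1,t_2^{-1},\dots,(t_2\cdots t_j)^{-1},0,\dots,0)$ whenever all $t_i\ge1/\tau$. Formula (2) now gives

$$F^{(j-1)}(m_j)=\ell_j=\tau^{1-j}\big[\Gamma(z^j)-\Gamma(z^{j-1})\big].$$

Each $\Gamma(z^j)$ is a directional derivative in a direction of polynomial bit length. Statement 1, with one column, computes it in polynomial time. $\square$

**Remark 4** Statement 1 shows that every directional derivative in Theorem 1 takes polynomial time, in the same oracle model. Statement 2 shows that the two LP tasks in Theorem 2 are equivalent to ALF under polynomial-time Turing reductions. Statement 3 covers every piecewise differentiable $F$ [13]. It also covers the optimal values of LPs with polynomial data under Assumption 1, whose directional derivatives are piecewise linear by [15, Theorem 1].

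## 4 Conclusions and future work

The hypotheses of Song and Barton make lexicographic differentiation of the optimal value tractable. They do not do so for a Lipschitz optimal solution, whose LD-derivative has exponential cost in the oracle model already for LPs with five variables. The same bound applies to the optimal value when the Slater conditions are dropped, even if that value is convex. For explicit affine data, deterministic polynomial methods for either task, or for a Lipschitz gradient of the optimal value of a convex QP, would solve Edmonds' problem. For Lipschitz values and solutions of LPs with polynomial data, piecewise linearity of the directional derivative restores polynomial complexity without a constraint qualification.

Two questions remain. We do not know whether ALF has a randomized polynomial algorithm. By Theorems 2 and 3, this is equivalent to the same question for the two LP tasks with affine data. We also do not know whether the QP task of Theorem 2 reduces to ALF.
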